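# Chaining over Plans: Tight Sample Complexity of Contract Execution and Empirical Dynamic Programming with Independent Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A utility exercises demand-response contracts over $T$ periods to minimize expected peak load plus execution cost. Demands are independent and at most $M$, and their unknown laws may differ across periods. Suppose the contracts have total volume $kM$, with $1\le k\le T$. We show that $\Theta(k/\epsilon^2)$ past seasons are sufficient, and in the worst case necessary, to learn a policy within $\epsilon M$ of optimal with constant confidence. At a given volume, neither the horizon nor the number of contracts enters, even logarithmically.**

**The proof rests on two general theorems about sample average approximation (SAA) with independent, fully observed inputs and bounded cost-to-go. They need no convexity, monotonicity or Markov structure. First, on every decision tree with $K\ge2$ open-loop plans, the worst-case sample complexity at confidence $1-\rho$ is $\Theta(\log(K/\rho)/\epsilon^2)$, and SAA attains it. Thus learning the best adaptive policy is no harder, in the worst case, than learning the best static plan. Second, for problems with terminal costs and at least $\log(K/\rho)$ samples, the count of plans can be replaced by a Dudley entropy integral.**

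## I. INTRODUCTION

A utility that holds demand-response contracts must decide when to spend its limited rights to curtail load, and it must learn this from a short record. When demand is seasonal, each past season supplies only one observation of each period. A sample bound that grows with the number of periods is then of little use.

Goyal, Iyengar and Qiu [1] formulated this execution problem and proposed a dynamic program in which expectations are replaced by sample averages. For i.i.d. demand, $S$ contracts and the peak-load objective, they give a bound of $O(T^2\log(TS)/\epsilon^2)$ samples per period. They identify the accumulation of error across periods as the central difficulty. We determine how much error accumulates, both in their problem and in a general class of dynamic programs.

General guarantees for learning adaptive policies are at least linear in the horizon. Guo et al. [2] need $\tilde O(Tm/\epsilon^2)$ samples for product distributions whose marginals have $m$ atoms, and $\tilde O(T/\epsilon^2)$ under a monotonicity condition. The bound of Li et al. [3] for Markov decision processes is $\tilde O(T/\epsilon^2)$ per state, action and period when rewards lie in $[0,1/T]$.

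Horizon-free bounds are known for particular structures. Jin et al. [4] obtain one for selling a single item to maximize welfare, and show that it fails for correlated inputs. Xie, Ma and Xin [5] obtain one for base-stock inventory policies, and Qin, Simchi-Levi and Zhu [6] match it from below. For load-control contracts, Fattahi, Dasu and Ahmadi [7] study approximation error as the horizon grows.

### A. Our contribution

1) We determine the worst-case sample complexity of peak-load execution with independent bounded demands, up to a constant factor at constant confidence (Theorems 3 and 4). A polynomial-time SAA algorithm attains it. In [1], the volume is at most $M$ and the optimal cost is of order $M$. For bounded demands in that regime, $O(1/\epsilon^2)$ seasons give a $(1+\epsilon)$-approximation.

2) We determine the worst-case sample complexity of every finite decision tree over independent inputs, each observed at most once (Theorems 1 and 4). The order of observation may itself be a decision.

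3) We prove an entropy-integral bound for the true cost of the SAA policy on such trees with terminal costs (Theorem 2).

The method is to fix the demand path on which the policy will be tested. On that path, even a data-dependent policy executes just one plan. We therefore take union bounds, and then chain, over plans rather than policies.

Several ingredients come from earlier work. Pathwise maximization over plans recalls information relaxation [8]. Jin et al. [4] sum Bellman errors as a reverse-time martingale for a scalar recursion, and our lower bound for contracts resembles their revenue construction. We also use the total-variance idea of [9], Hoeffding's permutation averaging [10] and Dudley's chaining [11].

### B. Model, Notation and Assumptions

The inputs $X_1,\dots,X_T$ are independent, with unknown laws $P_t$. The data are $N\ge2$ independent copies of $X$, called *seasons*, with empirical marginals $\hat P_t$. All cost functions are known and measurable.

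Let $J(\pi)$ be the true expected cost of a policy and $J^*$ the optimum. The *regret* of $\pi$ is $J(\pi)-J^*$. The symbol $\mathbb E$ averages over a fresh $X$ with the data fixed, and $\mathrm E$ averages over data. Throughout, $0<\rho\le1/2$, and $C,c$ are positive absolute constants.

**Contract problem.** Here $X_t\le M$ is demand net of the base load, and we scale so that $M=1$. There are $S$ contracts of size $\delta\le1$. Before seeing $X_t$, the utility chooses a reduction $a_t\in\{0,\delta,2\delta,\dots\}$, subject to $\sum_ta_t\le S\delta$. Its cost is

$$\max_t R_t(a_t)+\sum_t g_t(a_t),\qquad R_t(a)=\alpha_t(X_t-a)_+,$$

where $\alpha_t\in[0,1]$ and $g_t$ is nondecreasing with $g_t(0)=0$. Put $R_t=R_t(0)$ and $k=\max(1,S\delta)$.

**Tree problem.** Here the inputs take values in arbitrary spaces. Each non-root node $w$ of a finite rooted tree has a label $i(w)$, and no label repeats along a path from the root. Moving to a child $w$ costs $c_w\ge0$ and then reveals $X_{i(w)}$. A leaf $v$ costs $f_v\in[0,1]$. These costs are arbitrary functions of the values revealed so far. At every non-leaf node and history, some child must have zero cost.

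The $K$ leaves are the *plans*. The tree branches only on decisions, not on outcomes. The contract problem is the case with nodes $(a_1,\dots,a_t)$ labelled $t$.

SAA computes $\hat V_v=f_v$ at leaves and

$$\hat V_v=\min_{w\text{ child of }v}\{c_w+\hat P_{i(w)}\hat V_w\}$$

elsewhere. The policy $\hat\pi$ takes the first minimizer. It is defined at every history, whether or not that history occurs in the data. Both empirical and true value functions lie in $[0,1]$.

## II. SAMPLE COMPLEXITY OF GENERAL EXECUTION POLICIES

**Theorem 1.** *For every tree problem and $\epsilon\in(0,1]$, with probability at least $1-\rho$,*

$$J(\hat\pi)\le(1+\epsilon)J^*+\frac{80\log(2K/\rho)}{\epsilon N}.$$

*In particular, $N\ge320\log(2K/\rho)/\epsilon^2$ gives regret at most $\epsilon$.*

For example, $S$ contracts give $K=\binom{T+S}{S}$. Hence $O(S\log(e+T/S)/\epsilon^2)$ seasons suffice at constant confidence for any load cost scaled to $[0,1]$, including the $\ell_\beta$ norms of [1]. Adaptively probing $m$ of $T$ items gives $K\le T^m$, for any objective in $[0,1]$.

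Counting is wasteful when many plans are similar. Suppose all edge costs vanish. An *$r$-quotient* is another such tree problem, together with a map $v\mapsto v'$ that:

- preserves the root and the labels;
- sends the children of $v$ onto the children of $v'$;
- satisfies $|f_v-f_{v'}|\le r$ at every leaf and history.

Let $K(r)\le K$ be the least number of leaves of an $r$-quotient.

**Theorem 2.** *If all edge costs vanish and $N\ge\log(K/\rho)$, then with probability at least $1-\rho$,*

$$J(\hat\pi)-J^*\le\frac C{\sqrt N}\left(\int_0^1\sqrt{\log K(r)}\,dr+\sqrt{\log(1/\rho)}\right).$$

For example, let a decision vector in $[0,1]^D$ be chosen over any number of stages. Let the cost lie in $[0,1]$ and be 1-Lipschitz in this vector in the sup norm. A grid with $\lceil1/\epsilon\rceil$ points per coordinate loses at most $\epsilon$, and coordinatewise rounding gives $K(r)\le\lceil1/r\rceil^D$. So $O((D+\log(1/\rho))/\epsilon^2)$ seasons suffice, without convexity.

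### A. From the sample to the true law

**Lemma 1.** *Let $Z\in[0,1]$ have variance $\sigma^2$, and let $\bar Z$ be the mean of $N$ independent copies. Let $0<\lambda\le1$, $\psi(z)=z-\lambda z^2$ and $n=\lfloor N/2\rfloor$. Then $\mathrm Ee^\xi\le1$ for each of*

$$\xi=\lambda N(\mathrm EZ-\bar Z-\lambda\sigma^2),\qquad \xi=\frac{\lambda n}2\Big(\mathrm E\psi(Z)-\psi(\bar Z)+\frac{\lambda\sigma^2}4\Big).$$

*Proof.* The first case follows from $e^s\le1+s+s^2$ for $|s|\le1$.

For the second, start with $N=2$ and put $Y=\psi(\bar Z)$. Then $\mathrm EY=\mathrm E\psi(Z)+\lambda\sigma^2/2$, so

$$\xi=\tfrac\lambda2(\mathrm EY-Y)-\lambda^2\sigma^2/8.$$

Since $\psi$ is 1-Lipschitz on $[0,1]$, we have $\operatorname{Var}Y\le\sigma^2/2$. The same elementary inequality gives $\mathrm Ee^\xi\le1$.

For general $N$, permute the sample and form $n$ disjoint pairs. By concavity of $\psi$, $\xi$ is at most the average over permutations of the sum of the $n$ two-sample exponents. These exponents are independent for each permutation. Convexity of the exponential completes the proof. ∎

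A *track* consists of distinct labels $i_1,\dots,i_d$ and real functions $\phi_1,\dots,\phi_d$, with $\phi_t$ defined on the space of $X_{i_t}$. The function $\phi_t$ may depend on the fresh $X$ and on the data, but not on the samples of $i_1,\dots,i_t$.

A *process of complexity $K'$* is a track selected from a fixed list of at most $K'$ tracks. The selection may depend on all the data and on all of $X$. Define

$$\operatorname{err}(\phi)=\mathbb E\sum_t(P_{i_t}-\hat P_{i_t})\phi_t,\qquad\|\phi\|^2=\mathbb E\sum_t\operatorname{Var}_{P_{i_t}}\phi_t .$$

On processes with the same labels, err is linear and $\|\cdot\|$ is a seminorm. Neither changes when constants are added to the $\phi_t$. The complexity of a difference is at most the product of the two complexities.

Consider a family $u=(u_v)$, where $u_v$ is a function of the values revealed up to $v$. Call it *blind* if $u_v$ does not depend on the samples of the labels from the root to $v$, inclusive. The family $\hat V$ is blind because labels do not repeat.

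A policy, possibly data-dependent, turns a blind family into a process of complexity $K$, which we denote by the same letter. Along its path $v_0,\dots,v_d$, let $\phi_t$ be $u_{v_t}$ as a function of the newly revealed value. Put

$$U_t=u_{v_t}(X),\qquad \Delta_t=\hat P_{i_t}\phi_t-U_{t-1}.$$

The node $v_t$ is chosen before its input is revealed. Hence

$$\operatorname{err}(u)=\mathbb E\Big[U_d-U_0-\sum_t\Delta_t\Big].\tag{1}$$

For $\hat V$ under $\hat\pi$ we have $\Delta_t=-c_{v_t}$, and therefore

$$\operatorname{err}(\hat V)=J(\hat\pi)-\hat V_{\rm root}.\tag{2}$$

**Lemma 2.** *Let $\phi$ have complexity $K'$, and put $L=\log(K'/\rho)$. For fixed $b,\sigma>0$ and $\lambda\in(0,1]$, each of the following holds with probability at least $1-\rho$.*

*(a) If $|\phi_t|\le b$ always, then $\|\phi\|\le\sigma$ implies*

$$\operatorname{err}(\phi)\le2\sigma\sqrt{L/N}+4bL/N.$$

*(b) If $\phi$ comes from a policy and a blind family with values in $[0,1]$, then*

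$$\operatorname{err}(\phi)+\frac\lambda4\|\phi\|^2\le\lambda\,\mathbb E\Big[U_d^2+2\sum_t|\Delta_t|\Big]+\frac{6L}{\lambda N}.$$

*Proof.* Suppose first that all listed tracks take values in $[0,1]$. Fix $X$, one track, and one of the two exponents in Lemma 1. Let $\xi_t$ be that exponent for $\phi_t$ and the samples of $i_t$.

None of $\phi_1,\xi_2,\dots,\xi_d$ depends on the samples of $i_1$. Integrate those samples first, then the samples of $i_2$, and so on. This gives $\mathrm E\exp\sum_t\xi_t\le1$.

Now sum over the list and average over $X$. By Markov's inequality, with probability at least $1-\rho$,

$$\mathbb E\sum_{\text{tracks}}\exp\sum_t\xi_t\le K'/\rho.$$

By Jensen's inequality, the selected track then satisfies $\mathbb E\sum_t\xi_t\le L$.

For (a), clip all listed functions to $[-b,b]$ and use the first exponent for $(\phi+b)/(2b)$. This gives

$$\operatorname{err}(\phi)\le\frac{\lambda\|\phi\|^2}{2b}+\frac{2bL}{\lambda N}.$$

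Take $\lambda=\min\{1,(2b/\sigma)\sqrt{L/N}\}$.

For (b), the second exponent and $n\ge N/3$ give

$$\operatorname{err}(\phi)-\lambda\,\mathbb E\sum_t\big[U_t^2-(U_{t-1}+\Delta_t)^2\big]+\frac\lambda4\|\phi\|^2\le\frac{6L}{\lambda N}.$$

Use $(U_{t-1}+\Delta_t)^2\ge U_{t-1}^2-2|\Delta_t|$ and telescope. ∎

**Lemma 3.** *For $0<\lambda<1$, with probability at least $1-\rho$,*

$$\hat V_{\rm root}\le\frac{J^*}{1-\lambda}+\frac{\log(1/\rho)}{\lambda N}.$$

*In particular, $\hat V_{\rm root}\le J^*+C\sqrt{\log(1/\rho)/N}$ with that probability.*

*Proof.* Write the total cost of the true dynamic-programming policy as $F=\sum_tc_t$, including the leaf cost. At every node its expected remaining cost is at most 1. Successive conditioning in

$$F^p\le p!\sum_{t_1\le\dots\le t_p}c_{t_1}\cdots c_{t_p}$$

gives $\mathbb EF^p\le p!J^*$. Hence $\mathbb Ee^{\lambda F}\le\exp(\lambda J^*/(1-\lambda))$.

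The value $\hat V_{\rm root}$ is at most the mean of $F$ under $\bigotimes_t\hat P_t$. That mean is an average, over separate permutations of each coordinate's samples, of means of $N$ independent copies of $F$. By convexity,

$$\mathrm Ee^{\lambda N\hat V_{\rm root}}\le(\mathbb Ee^{\lambda F})^N.$$

Markov's inequality proves the first claim. For the second, take $\lambda=\min\{1/2,\sqrt{\log(1/\rho)/N}\}$ and use $J^*,\hat V_{\rm root}\le1$. ∎

*Proof of Theorem 1.* Put $L=\log(2K/\rho)$. By (2) and Lemma 2(b), with probability at least $1-\rho/2$,

$$(1-2\lambda)J(\hat\pi)\le\hat V_{\rm root}+\frac{6L}{\lambda N}.$$

Combine this with Lemma 3 at failure probability $\rho/2$. For $\lambda\le1/8$ we obtain $J(\hat\pi)\le(1+5\lambda)J^*+10L/(\lambda N)$. Take $\lambda=\epsilon/8$. The final assertion follows by using $\epsilon/2$ in place of $\epsilon$. ∎

### B. Chaining

From now on, all families are evaluated along $\hat\pi$. An *$r$-shadow* is a blind family $u$ such that, at every history,

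$$|u_v-\hat V_v|\le r\ \text{ at each node},\qquad u_v\le c_w+\hat P_{i(w)}u_w\ \text{ on each edge }vw.$$

Uniform closeness alone would allow $\|\hat V-u\|^2$ to be of order $Tr^2$. The one-sided Bellman inequality removes the factor $T$.

**Lemma 4.** *If $u$ is an $r$-shadow, then with probability at least $1-\rho$,*

$$\|\hat V-u\|^2\le48r^2\Big(1+\frac{8\log(K/\rho)}N\Big).$$

*Proof.* The family $\phi=\frac12+(\hat V-u)/(2r)$ is blind and takes values in $[0,1]$. Along $\hat\pi$ it has $\Delta_t\le0$. Put $A=\mathbb E\sum_t|\Delta_t|$. By (1), $\operatorname{err}(\phi)\ge A-1$. Lemma 2(b) with $\lambda=1/2$ gives

$$A-1+\tfrac18\|\phi\|^2\le\tfrac12+A+12\log(K/\rho)/N.$$

The term $A$ cancels, and the claim follows. ∎

*Proof of Theorem 2.* Let $j_0=\lceil\log_2N\rceil$, $u^0=0$ and $u^{j_0+1}=\hat V$. For $1\le j\le j_0$, let $u^j_v$ be the empirical value at $v'$ in a smallest $2^{-j}$-quotient. By backward induction, $u^j$ is a $2^{-j}$-shadow. Its process has complexity $K(2^{-j})$. Also, $u^0$ is a 1-shadow.

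Allow failure probability $\rho_j=\rho2^{-j-3}$ for each use of a lemma at index $j$. Since $\log(K/\rho_j)\le CN$, Lemma 4 gives $\|u^j-u^{j-1}\|\le C2^{-j}$. We also have $|u^j-u^{j-1}|\le3\cdot2^{-j}$. For $j\le j_0$, Lemma 2(a) yields

$$\operatorname{err}(u^j-u^{j-1})\le C2^{-j}\sqrt{\frac{\log(K(2^{-j})^2/\rho_j)}N}.$$

The second term of that lemma is absorbed because the logarithm is at most $CN$.

The last difference has complexity $K$ and contributes at most $C2^{-j_0}\le C/N$. Sum over $j$, compare the sum with the integral, and apply (2) and Lemma 3. ∎

## III. A SAMPLE-OPTIMAL DYNAMIC PROGRAM FOR PEAK LOAD

### A. Sample average approximation

---

**Algorithm 1.** Given $0<\epsilon\le1/2$, let $q=\delta\lceil\epsilon/\delta\rceil$.

1. *Optional screening.* Start with $\mathcal C=\emptyset$ and put $\nu=\lceil2\log(1/\epsilon)\rceil+2$. For each of $2\lceil k/\epsilon^2\rceil$ seasons, add the $\nu$ periods outside $\mathcal C$ with the largest $R_t$ (all of them if fewer remain). Without screening, $\mathcal C=\{1,\dots,T\}$.

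2. Form $\hat P_t$ from $N$ other seasons. For $y\ge0$, set $W_T(s,y)=y$ and
$$W_{t-1}(s,y)=\min_a\big\{g_t(a)+\hat P_tW_t(s-a,\ y\vee R_t(a))\big\}.$$
Here $a$ ranges over the multiples of $q$ in $[0,s]$, and $a=0$ if $t\notin\mathcal C$.

3. Start with volume $s_0=q\lfloor S\delta/q\rfloor$ and peak $y_0=0$. In each period, execute the first minimizer at the current state.

---

There are at most $k/\epsilon+1$ volumes. Starting from a given peak, the recursion meets only that peak and the sampled values of $R_t(a)$. Each decision therefore takes time polynomial in $T$, $N$ and $k/\epsilon$.

**Theorem 3.** *In the contract problem:*

*(a) Without screening, Algorithm 1 has regret at most $2\epsilon$ with probability at least $1-\rho$, provided*

$$N\ge C\left(\frac{k+\log(1/\rho)}{\epsilon^2}+\frac{k\ell^2}\epsilon\right),\qquad\ell=\log(e+|\mathcal C|/k).\tag{3}$$

*(b) With screening and $N\ge Ck/\epsilon^2$, its regret is $O(\epsilon)$ with probability at least $9/10$, for every $T$.*

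### B. Analysis of the algorithm

We first round volumes and peaks to obtain shadows. We then coarsen time, which removes the horizon from the entropy at large scales.

Put $p_t(z)=\mathbb P(R_t>z)$. Let $\Lambda^m_t(z)$ be the sum of $p_1(z),\dots,p_t(z)$ with the $m$ largest terms omitted. If a policy reduces load in at most $m$ periods, then

$$\mathbb P\Big(\max_{l\le t}R_l(a_l)\le z\Big)\le e^{-\Lambda_t^m(z)}.\tag{4}$$

Indeed, $\prod_{l\le t:\,a_l=0}\mathbf 1\{R_l\le z\}e^{p_l(z)}$ is a supermartingale starting at 1. On the event in (4), it is at least $e^{\Lambda_t^m(z)}$.

Fix $\mathcal C$, and consider the tree of plans allowed by the algorithm. On this tree, $\hat V_v=W_t(s_t,y_t)$.

The function $W_t$ is nondecreasing and 1-Lipschitz in $y$, by induction. It is also nonincreasing and 1-Lipschitz in $s$. To see the Lipschitz bound, follow a policy for volume $s$ until a smaller volume $s'$ runs out. No reduction falls by more than $s-s'$, and no execution cost rises.

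The *scales* are the numbers $h=2^iq$, $i\in\mathbb Z$, that lie in $(\epsilon/2,1]$. Write $\lfloor\cdot\rfloor_h$ and $\lceil\cdot\rceil_h$ for rounding to multiples of $h$. At scale $h$, put $\bar y_0=0$ and

$$\bar a_t=\lfloor a_t\rfloor_h,\quad\bar s_t=\lfloor s_t\rfloor_h,\quad\bar y_t=\bar y_{t-1}\vee\lceil R_t(\bar a_t)\rceil_h,\quad u^h_v=W_t(\bar s_t,\bar y_t).$$

**Lemma 5.** *The family $u^h$ is a $3h$-shadow, and its process has complexity $\exp(Ck\ell/h)$. Also, $\log K\le Ck\ell/\epsilon$.*

*Proof.* The family is blind because $W_t$ uses only samples of later periods. Closeness follows from $0\le s_t-\bar s_t\le h$ and $0\le\bar y_t-y_t\le2h$.

Both $\bar a_t$ and $\bar s_t$ are multiples of $q$, and $0\le\bar s_t\le\bar s_{t-1}-\bar a_t$. Thus $\bar a_t$ is feasible at $(\bar s_{t-1},\bar y_{t-1})$. Monotonicity of $W_t$ and $g_t$ gives the one-sided Bellman inequality.

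Given $X$, the track is determined by the $\bar a_t$ and the decrements of $\bar s_t$. In units of $h$, these are two nonnegative integer vectors on $\mathcal C$, each with sum at most $m=\lfloor k/h\rfloor$. Each has at most

$$\binom{|\mathcal C|+m}m\le\big(e(1+|\mathcal C|/m)\big)^m\le e^{Ck\ell/h}$$

possible values. Since $q\ge\epsilon$, the same count bounds $K$. ∎

**Lemma 6.** *At each scale there is a process $\tilde u^h$ with values in $[0,2]$ and complexity $\exp(C(k/h)\log(2/h))$ such that $\|u^h-\tilde u^h\|^2\le8h^2$ for all data.*

*Proof.* Let $\phi_t$ be the $t$-th function of the process $u^h$, minus the constant $W_t(\bar s_t,\bar y_{t-1})$. Its value lies between 0 and the resulting increase of $\bar y$, and hence in $[0,2]$. The state $(\bar s,\bar y)$ changes in at most $m=\lceil3k/h\rceil$ periods.

*Marks.* There are at most $2/h$ levels $z\in\{0,h,2h,\dots\}\cap[0,1)$. For each level, let $\tau_z$ be the last $t\le T$ with $\Lambda_t^m(z)\le h^{-2}$. Mark the periods omitted in $\Lambda^m_{\tau_z}(z)$, and mark $\tau_z+1$ if it is at most $T$.

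Next, scan the remaining periods up to $\tau_z$, adding up $p_t(z)$. Whenever the sum exceeds $h^2/m$, mark the current period and reset the sum. This scan makes at most $m/h^4$ marks. Over all levels there are at most $6m/h^5$ marks, and they depend only on the true laws.

A *gap* is a maximal run of unmarked periods. For each $z$, a gap either lies after $\tau_z+1$ or has $\sum p_t(z)\le h^2/m$. Call a gap *busy* if the state changes in one of its periods. Set $\tilde u^h_t=0$ in busy gaps and $\tilde u^h_t=\phi_t$ elsewhere.

*Complexity.* In a gap that is not busy, the state is constant and $\bar a_t=0$. So the track is determined by the changes of $\bar s$ and $\bar y$ over each gap and each marked period, together with $\bar a_t$ at marked periods. In units of $h$, these are three nonnegative integer vectors of length at most $13m/h^5$, each with sum at most $m$. The binomial bound above gives the stated complexity.

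*Distance.* Let $\gamma_t(z)\le p_t(z)$ be the conditional probability, given the past, that $\bar y$ first exceeds $z$ in period $t$. Then

$$\operatorname{Var}_{P_t}\phi_t\le2P_t\phi_t\le2h\sum_z\gamma_t(z).$$

Fix $z$. There are at most $m$ busy gaps, so those within $[1,\tau_z]$ contribute at most $h^2$ to $\sum_t\gamma_t(z)$ on every path. If $\tau_z<T$, then (4), applied to the reductions $\bar a_t$, gives

$$\mathbb E\sum_{t>\tau_z+1}\gamma_t(z)\le\mathbb P(\bar y_{\tau_z+1}\le z)\le e^{-1/h^2}\le h^2.$$

Summing over levels gives $\|u^h-\tilde u^h\|^2\le2h\cdot(2/h)\cdot2h^2=8h^2$. ∎

Let $J^*_{\mathcal C}\ge J^*$ be the true optimum over policies that use the plans allowed by the algorithm.

**Lemma 7.** *Without screening, $J^*_{\mathcal C}\le J^*+\epsilon$. With screening, $\mathrm EJ^*_{\mathcal C}\le J^*+C\epsilon$.*

*Proof.* Round the reductions of an optimal policy down to multiples of $q$. This raises its cost by at most $q-\delta<\epsilon$, which proves the first claim. The rounded policy acts in at most $m=\lfloor k/\epsilon\rfloor$ periods. Let $a_t$ be its reductions and $Y$ its peak.

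Put $\mu=\log(1/\epsilon)$. By right-continuity, there is a least $z_0\ge0$ with $\Lambda_T^m(z_0)\le\mu$. By (4), $\mathbb P(Y<z_0)\le\epsilon$. The set $H=\{t:p_t(z_0)>\epsilon/k\}$ satisfies

$$|H|\le(1+\mu)k/\epsilon,\qquad\sum_{t\notin H}p_t(z_0)\le1+\mu.$$

Cancel all reductions outside $\mathcal C$. Execution costs do not rise, and the peak rises by at most

$$\mathbf 1\{Y<z_0\}+\sum_{t\notin H}a_t\mathbf 1\{R_t>z_0\}+\mathbf 1\{R_t>z_0\text{ for some }t\in H\setminus\mathcal C\}.$$

The first term has mean at most $\epsilon$. So does the second, because $a_t$ is chosen before $X_t$ and $\sum a_t\le k$.

It remains to bound the third term. After $i$ screening seasons, let $\beta_i$ be the probability of its event and let $n_i=|H\setminus\mathcal C|$. Both are nonincreasing in $i$.

In any season, with probability at least $1/2$, fewer than $\nu$ periods outside $H$ exceed $z_0$. This event is independent of the demands in $H$. Hence $n_{i+1}<n_i$ with conditional probability at least $\beta_i/2$. Also,

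$$\beta_i\ge1-e^{-n_i\epsilon/k}\ge\frac{n_i\epsilon}{k(2+\mu)}.$$

For $N_0=\lceil k/\epsilon^2\rceil$, it follows that

$$\mathrm En_{N_0}\le\frac k\epsilon(1+\mu)\exp\Big(-\frac1{2\epsilon(2+\mu)}\Big)\le\frac{Ck}\epsilon.$$

The remaining $N_0$ seasons give $N_0\,\mathrm E\beta_{2N_0}/2\le\mathrm En_{N_0}$. Thus $\mathrm E\beta_{2N_0}\le C\epsilon$. ∎

*Proof of Theorem 3.* Fix $\mathcal C$ and assume (3). We show that $J(\hat\pi)\le J^*_{\mathcal C}+\epsilon$ with probability at least $1-\rho$.

Let $h_*$ be the largest scale not exceeding $\max(\epsilon,1/\ell)$. Then $h_*\ge1/(2\ell)$. Consider the chain

$$0,\quad\tilde u^{h_{\max}},\dots,\tilde u^{h_*},\quad u^{h_*},\dots,u^{h_{\min}},\quad\hat V,$$

where the scale halves at each step within a group.

Allow failure probability $c\rho h$ for each use of a lemma at scale $h$, and put $L_0=\log(1/\rho)$. By (3), $\log(K/(c\rho h))\le CN$. Lemmas 4–6 therefore show that each consecutive difference at scale $h$ has seminorm at most $Ch$. For the first difference, we use that $0$ is a 1-shadow.

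Apply Lemma 2(a) to each difference, with the following parameters up to absolute constants.

| Difference ending at | $\sigma$ | $b$ | $L$ |
|---|---|---|---|
| $\tilde u^h$, $h\ge h_*$ | $h$ | $1$ | $(k/h)\log(2/h)+L_0$ |
| $u^{h_*}$ | $h_*$ | $1$ | $k\ell/h_*+L_0$ |
| $u^h$ with $h<h_*$, or $\hat V$ with $h=h_{\min}$ | $h$ | $h$ | $k\ell/h+L_0$ |

In the last row $L\le CN$, so the square-root term dominates. There are $O(\log(2/\epsilon))$ scales, and

$$\sum_h\sqrt{h\log(2/h)}\le C,\qquad\sum_{h\le h_*}\sqrt{h\ell}\le C\sqrt{1+\epsilon\ell},\qquad\sum_{h\ge h_*}\frac{\log(2/h)}h\le C\ell^2.$$

Adding the errors gives

$$\operatorname{err}(\hat V)\le C\sqrt{\frac{k+\epsilon k\ell+L_0}N}+C\,\frac{k\ell^2+L_0\log(2/\epsilon)}N.$$

This is at most $\epsilon/2$ when the constant in (3) is large enough. Equation (2) and Lemma 3 now give $J(\hat\pi)\le J^*_{\mathcal C}+\epsilon$.

Part (a) follows from Lemma 7.

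For (b), screening gives $\ell\le C\log(2/\epsilon)$. So a sufficiently large multiple of $k/\epsilon^2$ satisfies (3) with $\rho=1/20$. The set $\mathcal C$ is independent of the $N$ seasons used in the dynamic program. By Lemma 7 and Markov's inequality, $J^*_{\mathcal C}-J^*=O(\epsilon)$ with probability at least $19/20$. A union bound completes the proof. ∎

## IV. MATCHING LOWER BOUNDS

**Theorem 4.** *The following hold for all learners, including randomized ones.*

*(a) Every labelled tree with $K\ge2$ leaves admits input spaces and costs with the following property. For $\epsilon\le1/12$ and $\rho\le1/8$, achieving regret at most $\epsilon$ with probability $1-\rho$ under all laws requires*

$$N\ge\frac{\log((K-1)/\rho)}{180\epsilon^2}.$$

*(b) Let $\delta\le1\le S\delta=k\le T$ and $\alpha_t=1$. There are linear execution costs for which every learner, under some independent demand laws, has regret at least $c\min(1,\sqrt{k/N})$ with probability at least $1/5$.*

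*Proof of (a).* Let $X_i$ contain one independent bit for each leaf labelled $i$. A leaf costs its bit, and edges cost nothing. Under hypothesis $v$, the bit of leaf $v$ has mean $1/2-3\epsilon$ and all other bits are fair.

Let $r_v$ be the probability that the learned policy reaches $v$ when all bits are fair. This probability is the same under hypothesis $v$, because no ancestor of $v$ has label $i(v)$. The regret under that hypothesis is therefore $3\epsilon(1-r_v)$.

The events $A_v=\{r_v>1/2\}$ are disjoint, and $A_v$ has probability at least $1-\rho$ under hypothesis $v$. Fix a leaf $v_0$. Under hypothesis $v_0$, some $A_v$ with $v\ne v_0$ has probability at most $\rho/(K-1)$.

The relative entropy between the data laws under $v$ and $v_0$ is at most $10N(3\epsilon)^2$. By data processing,

$$90N\epsilon^2\ge(1-\rho)\log\frac{K-1}\rho-\log2\ge\frac12\log\frac{K-1}\rho.\qquad∎$$

*Proof of (b).* Measure load and cost in units of $\delta\lfloor1/\delta\rfloor\in[1/2,1]$. Put

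$$\kappa=\lfloor k\rfloor,\qquad p=\frac1{4\kappa},\qquad\eta=\frac13\min\big(1,\sqrt{\kappa/N}\big).$$

For $\theta\in\{\pm1\}^\kappa$ and $t\le\kappa$, let $X_t$ be Bernoulli with mean $p_t=p(1+\theta_t\eta)$. Set $g_t(a)=c_ta$, where $c_t=p(1-p)^{\kappa-t}$. Later demands and execution costs are zero. The available volume suffices to cover all $\kappa$ periods.

Define $\omega_\kappa=1$ and $\omega_{t-1}=\omega_t-\min(c_t,p_t\omega_t)$. Allow real reductions and ignore the volume limit for the moment. We claim that the optimal value after period $t$, at peak $y$, is $1-(1-y)\omega_t$.

Given this formula at $t$, the reduction $a\in[0,1-y]$ in period $t$ has value

$$1-(1-p_t)(1-y)\omega_t+a(c_t-p_t\omega_t).\tag{5}$$

Larger reductions only add cost. Minimizing (5) proves the claim at $t-1$. Starting from $y=0$, the optimal policy uses only the reductions 0 and 1, so it is feasible in the original problem.

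Backward induction also gives

$$0\le\omega_t-(1-p)^{\kappa-t}\le(\kappa-t)p\eta\le\eta/4.$$

Since $(1-p)^{\kappa-t}\ge3/4$, we obtain $\theta_t(p_t\omega_t-c_t)\ge p\eta/2$.

Let $a_t$ be the learned reduction after $t-1$ zero demands. Put

$$e_t=\big|\min(a_t,1)-\mathbf 1\{\theta_t=1\}\big|,$$

averaged over any randomization within the policy. The history of zero demands has probability at least $1/2$. Regret is the sum of the expected Bellman gaps, so (5) gives

$$J-J^*\ge\frac{p\eta}4\sum_te_t=\frac\eta{16}\bar e,\qquad\bar e=\frac1\kappa\sum_te_t\in[0,1].$$

Changing one sign of $\theta$ changes the data law by relative entropy at most $8Np\eta^2\le2/9$. By Pinsker's inequality, the total variation distance is at most $1/3$. For uniformly random $\theta$, each $e_t$ therefore has mean at least $1/3$.

It follows that $\bar e\ge1/6$ with probability at least $1/5$. The same holds for some fixed $\theta$, which proves the claim. ∎

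Theorems 3(b) and 4(b) together give the rate $\Theta(k/\epsilon^2)$. This is a worst-case rate over demand laws and execution costs. The lower bound uses nonzero execution costs and non-identical demands, and we do not claim that the rate is tight without them. For $\ell_\beta$ objectives with finite $\beta$, we prove only the general upper bounds of Section II.
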